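\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\1{\mathbf 1}
\def\dM{d_{\mathcal M}}
\def\Size{\mathrm{Size}_n}

\title{The exact trade-off between consistent model selection and the portmanteau test for affine causal processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time series model is commonly chosen by an information criterion and then checked by a portmanteau test on $K$ lags. We study the size of this test, uniformly over the null hypothesis, for finite families of affine causal models with compact parameter sets and more than four moments. Our regularity conditions allow overparametrized ARMA, GARCH and ARMA-GARCH models. Suppose that the smallest model is white noise and that the family contains AR(1), or ARCH(1) for the test on squared residuals. For fixed $K$, every diverging penalty then gives limiting size one. Now let $K\to\infty$ with $K\le n^{1-\epsilon}$, and $\kappa_n\to\infty$ with $\kappa_n=n^{o(1)}$. For Gaussian noise, the smallest limiting size among all selection rules that overfit white noise with probability at most $e^{-\kappa_n/2}$ is exactly $1-\Phi(z_\alpha-\lim\kappa_n/\sqrt{2K})$. After selection with penalty $\kappa_n$, the squared-residual test keeps its level for all such families and all noises with $r$ moments if and only if $K/\kappa_n^2\to\infty$ and $K=O(n^{\nu(r)})$, for an explicit exponent $\nu(r)$. Finally, subtracting an observable likelihood deficit from the statistic removes the first of these two conditions.
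\end{abstract}

\noindent\textbf{MSC:} 62M10, 62F05.\\
\textbf{Keywords:} model selection, affine causal processes, BIC, portmanteau test, uniform size.

\section{Introduction}

The analysis of a time series usually ends with a diagnostic check. A model is selected and fitted, and the autocorrelations of its residuals \cite{BP,LB} or of their squares \cite{ML,LM} are compared with a chi-square quantile. A rejection is read as evidence that none of the candidate models is adequate. This reading is justified only if a rejection is unlikely under every process in the candidate family. We determine when this is the case in the following class.

\medskip
\noindent\textbf{Class $\mathcal{AC}(M,f)$.} Given an i.i.d.\ noise $(\xi_t)$ with mean $0$ and variance $1$, the class consists of the solutions of
\begin{equation}\label{model}
X_t=M(X_{t-1},X_{t-2},\ldots)\,\xi_t+f(X_{t-1},X_{t-2},\ldots),\qquad t\in\Z .
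\end{equation}

Stationary solutions were constructed in \cite{DW}, and the Gaussian quasi-maximum likelihood estimator (QMLE) was studied in \cite{BW}. Bardet, Kamila and Kengne \cite{BKK} select a model $m$ by penalizing the quasi-likelihood by $|m|\kappa_n$. From the consistency of the selection they deduce that, at each fixed parameter, a portmanteau statistic computed from the selected model has a chi-square limit. They also point out that the choice of the number $K$ of lags lacks a theory. Later work on this class treats strong consistency \cite{Ke} and efficiency \cite{BKK2}. As noted in \cite{BKK2}, the identifiability assumption used there fails for overfitted ARMA models. Order selection and testing without identifiability are studied in \cite{Ha,DG,Me}.

For a growing number of lags, normal limits of portmanteau statistics are proved in \cite{Ho,Sh,XW}. Data-driven choices of $K$ are given in \cite{EL,GGL}, and the effect of estimation is removed by sample splitting in \cite{DF}. In these works the model is given in advance. On the other hand, it is well known that limit theorems following a consistent selection need not be uniform \cite{LP}, and that consistency conflicts with minimax estimation \cite{Ya}. That idea is our starting point. We address three questions.
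\begin{enumerate}
\item What is the size of the portmanteau test after penalized selection, and can another selection rule do better?
\item Which numbers of lags give the nominal level?
\item Can the test be repaired without changing the selection?
\end{enumerate}
We work with finite families, compact parameter sets, $r>4$ moments and the regularity conditions of Section \ref{Def}. The lower bounds also require the family to contain white noise and a first-order model. Except when $K$ is fixed, we take $\kappa_n=n^{o(1)}$, which covers AIC, BIC and the Hannan--Quinn criterion, and $K\le n^{1-\epsilon_0}$ for some $\epsilon_0>0$.

\medskip
(i) For fixed $K$ the size tends to one under every diverging penalty (Corollary \ref{fixed}). For growing $K$ it is governed by $x=\lim\kappa_n/\sqrt{2K}$. Theorem \ref{size} gives two-sided bounds, and the exact limit for the AR and ARCH hierarchies. Theorem \ref{frontier}, our main result, shows that no selection method avoids the loss. For Gaussian noise, a rule that overfits white noise with probability at most $e^{-\kappa_n/2}$ has limiting size at least $1-\Phi(z_\alpha-x)$, and an explicit consistent rule attains this bound.

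\medskip
(ii) For a diverging penalty, the squared-residual test keeps its level over all our families and all noises with $r$ moments exactly when $K/\kappa_n^2\to\infty$ and $K=O(n^{\nu(r)})$ (Theorem \ref{window}). Here $\nu(r)=1$ for $r\ge8$, and
\begin{equation}\label{nu}
\nu(r)=\min\Big\{\frac{2(r-4)}{8-r},\ \frac{2r}{r+8}\Big\}\qquad\text{for }4<r<8 .
\end{equation}
The theorem of \cite{Ho}, applied to squares, needs $r\ge 8$.

\medskip
(iii) The statistic can be corrected by a multiple of the quasi-likelihood that was given up during selection. The corrected test is uniformly valid however slowly $K$ grows, after any selection and estimation method whose deficit is $n^{o(1)}$ (Theorem \ref{repair}).

\medskip
These results do not contradict the pointwise theorem of \cite{BKK}, since the parameters at which the test fails move with $n$. They require neither an identifiable or interior parameter nor the condition $\E\xi_0^3=0$.

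Section \ref{Def} gives the definitions and assumptions, and Section \ref{Asy} the asymptotic results. Examples are treated in Section \ref{Ex} and the corrected test in Section \ref{Test}. All proofs are in Section \ref{Proofs}.

\section{Definitions and Assumptions}\label{Def}

\subsection{Notation and assumptions}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $\mathbb L^q$ norm. The law of the noise is fixed, with $\E|\xi_0|^r<\infty$ for some $r>4$ and $\mu_4=\E\xi_0^4>1$. Let $\mathcal F_t=\sigma(\xi_s,\,s\le t)$. If $Y_t$ is a function of $(\xi_t,\xi_{t-1},\ldots)$, set $\delta_q(Y,k)=\|Y_t-Y_t'\|_q$, where $Y'_t$ is obtained by replacing $\xi_{t-k}$ with an independent copy \cite{Wu}.

Let $\R^\infty$ be the set of finitely supported sequences. For a function $\Psi$ on $\R^\infty$, put
\[
\Psi^t=\Psi(X_{t-1},X_{t-2},\ldots),\qquad \widehat\Psi^t=\Psi(X_{t-1},\ldots,X_1,0,\ldots),
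\]
the first being defined as the limit of its truncations.

Let $\Theta\subset\R^d$ be compact, and let $H_\theta=M_\theta^2$ and $g_\theta=(f_\theta,H_\theta)$. Under $\P_{\theta^*}$, the process $X$ is a stationary causal solution in $\mathcal{AC}(M_{\theta^*},f_{\theta^*})$. Since $\theta$ need not be identifiable, we measure distances through a continuous map $\tau:\Theta\to\R^N$:
\[
\Delta(\theta,\theta')=\|\tau(\theta)-\tau(\theta')\| .
\]
The set $\tau(\Theta)$ may have arbitrary singularities. The following four assumptions are in force throughout. They are verified in Section \ref{Ex}.

\medskip
\noindent\textbf{Assumption D$(\Theta)$.} \emph{There is $\underline h>0$ such that $H_\theta\ge\underline h$ for all $\theta\in\Theta$.}

\medskip
\noindent\textbf{Assumption Lip$(\Theta)$.} \emph{We have $g_\theta=g_{\theta'}$ when $\Delta(\theta,\theta')=0$. There are $C<\infty$, $\gamma>3/2$ and numbers $a_{kj}\ge0$ with $\sum_{j\ge0}a_{kj}\le Ck^{-\gamma}$ such that all the functions $\Psi=g_\theta$ and $\Psi=(g_\theta-g_{\theta'})/\Delta(\theta,\theta')$ satisfy $\|\Psi(0)\|\le C$ and}
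\begin{equation}\label{lip}
\|\Psi(x)-\Psi(y)\|\le\sum_{k\ge1}|x_k-y_k|\Big(a_{k0}+\sum_{j\ge1}a_{kj}(|x_j|+|y_j|)\Big).
\end{equation}

\noindent\textbf{Assumption Dep$(\Theta)$.} \emph{For some $c>0$, the quantities $\|X_0\|_r$ and $\sum_{k\ge0}(1+k)^c\delta_4(X,k)$ are bounded over $\theta^*\in\Theta$.}

\medskip
\noindent\textbf{Assumption Sep$(\Theta)$.} \emph{For some $c>0$ and all $\theta,\theta^*\in\Theta$, $\|g^0_\theta-g^0_{\theta^*}\|_2\ge c\,\Delta(\theta,\theta^*)$ under $\P_{\theta^*}$.}

\subsection{The framework and the model selection criterion}

Let $\mathcal M$ be a finite family of models. A model $m$ has an integer dimension $|m|$ and a nonempty compact parameter set $\Theta(m)\subset\Theta$. We put
\[
\Theta_0=\bigcup_{m\in\mathcal M}\Theta(m),\qquad \dM=\max_m|m|-\min_m|m|,
\]
and assume $\dM\ge1$. The null hypothesis is $\theta^*\in\Theta_0$. The quasi-log-likelihood is
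\[
\widehat L_n(\theta)=-\frac12\sum_{t=1}^n\widehat q_t(\theta),\qquad
\widehat q_t(\theta)=\frac{(X_t-\widehat f^t_\theta)^2}{\widehat H_\theta^t}+\log\widehat H^t_\theta ,
\]
and $q_t(\theta)$ denotes the same expression without hats. The QMLE $\widehat\theta(m)$ is any maximizer of $\widehat L_n$ on $\Theta(m)$. For $\kappa_n\ge0$, the penalized selection is
\[
\widehat m\in\arg\min_{m\in\mathcal M}\big\{-2\widehat L_n(\widehat\theta(m))+|m|\kappa_n\big\}.
\]
A \emph{selection rule} is any $\mathcal M$-valued function of $(X_1,\ldots,X_n)$. It is \emph{consistent} if, for each fixed $\theta^*\in\Theta_0$, with probability tending to one it picks a model of smallest dimension among those containing some $\theta$ with $\Delta(\theta,\theta^*)=0$.

\subsection{The portmanteau statistics}

Let $\widehat e_t(\theta)=(X_t-\widehat f_\theta^t)/\widehat M_\theta^t$. We treat two tests together:
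\[
\begin{array}{lllll}
\text{case (R):}&\widehat\eta_t=\widehat e_t,&\eta_t=\xi_t,&\sigma^2=1,&\lambda=1;\\[2pt]
\text{case (S):}&\widehat\eta_t=\widehat e_t^{\,2}-1,&\eta_t=\xi_t^2-1,&\sigma^2=\mu_4-1,&\lambda=2/(\mu_4-1).
\end{array}
\]
With the Ljung--Box weights $w_k=(n+2)/(n-k)$, define
\[
\widehat Q_K(\theta)=n\sum_{k=1}^Kw_k\left(\frac{\sum_{t=k+1}^n\widehat\eta_t(\theta)\widehat\eta_{t-k}(\theta)}{\sum_{t=1}^n\widehat\eta_t(\theta)^2}\right)^2,
\qquad \widehat Q_K(m)=\widehat Q_K(\widehat\theta(m)).
\]
Let $Q^0_K$ be the same statistic computed from $(\eta_t)$.

Fix $\alpha\in(0,1/2)$. Let $c_{K,\alpha}$ and $z_\alpha$ be the upper $\alpha$-quantiles of $\chi^2(K)$ and $\mathcal N(0,1)$. The size of the test after a rule $\widetilde m$ is
\[
\Size(\widetilde m)=\sup_{\theta^*\in\Theta_0}\P_{\theta^*}\big(\widehat Q_K(\widetilde m)>c_{K,\alpha}\big).
\]
Finally, let $\Pi_\alpha(x)=1-\Phi(z_\alpha-x)$, so that $\Pi_\alpha(0)=\alpha$ and $\Pi_\alpha(\infty)=1$.

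\section{Asymptotic results}\label{Asy}

\subsection{Assumptions required for the asymptotic study}

\noindent\textbf{Assumption Lag.} \emph{$K=K_n\to\infty$ and $K\le n^{1-\epsilon_0}$ for some $\epsilon_0\in(0,1)$. In case (S), also $K=O(n^{\nu(r)})$.}

\medskip
The next assumption is needed for the lower bounds and in Theorem \ref{frontier}.

\medskip
\noindent\textbf{Assumption Base.} \emph{There is a unique model $m_0$ of smallest dimension. It consists of white noises, $g_\theta\equiv(0,\omega)$, and contains a point $\theta_0$ with $\omega=1$. For all small $\phi>0$, the set $\Theta_0$ contains a parameter with $g_\theta(x)=(\phi x_1,1)$ in case (R), and with $g_\theta(x)=(0,1-\phi+\phi x_1^2)$ in case (S).}

\subsection{The size after penalized selection}

\begin{theo}\label{size}
Assume Lag, $\kappa_n=n^{o(1)}$ and $\kappa_n/\sqrt{2K}\to x\in[0,\infty]$.
\begin{enumerate}
\item We have $\limsup\Size(\widehat m)\le\Pi_\alpha(\lambda \dM x)$. If $x=0$, then $(\widehat Q_K(\widehat m)-K)/\sqrt{2K}$ converges in law to $\mathcal N(0,1)$, uniformly over $\Theta_0$.
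\item Under Base, $\liminf\Size(\widehat m)\ge\Pi_\alpha(\lambda x)$.
\item Let $\mathcal M$ consist of the AR models of orders $0,\ldots,\dM$ in case (R), or of the ARCH models of these orders in case (S). Suppose that $\Theta_0=\Theta$ contains all admissible parameters near the unit white noise. Then $\Size(\widehat m)\to\Pi_\alpha(\lambda \dM x)$.
\end{enumerate}
\end{theo}

The mechanism is described by two quantities. Given $\theta^*$, let
\[
s_t(\theta)=(u_t,v_t)=\Big(\frac{f^t_\theta-f^t_{\theta^*}}{M^t_{\theta^*}},\ \frac{H^t_\theta-H^t_{\theta^*}}{H^t_{\theta^*}}\Big),
\]
and let $s^\bullet_t$ be $u_t$ in case (R) and $v_t$ in case (S). Put
\[
R(\theta)=\E\big[u_0^2+v_0^2/2\big],\qquad
\Xi(\theta)=-\frac{\sqrt n}{\sigma^2}\big(\E[s_0^\bullet(\theta)\eta_{-k}]\big)_{1\le k\le K}.
\]
We shall see that using $\theta$ in place of $\theta^*$ adds about $nR(\theta)$ to $-2\widehat L_n$ and about $\|\Xi(\theta)\|^2$ to the statistic. Bessel's inequality gives
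\begin{equation}\label{bessel}
\|\Xi(\theta)\|^2\le\lambda\,nR(\theta).
\end{equation}
The criterion accepts a misfit $nR$ of up to $\kappa_n$ for each parameter it saves. The test notices this misfit once it is comparable to $\sqrt{2K}$.

\subsection{The size after an arbitrary selection rule}

\begin{theo}\label{frontier}
Let the noise be Gaussian, and assume Lag and Base. Let $\kappa_n\to\infty$, $\kappa_n=n^{o(1)}$ and $\kappa_n/\sqrt{2K}\to x\in[0,\infty]$.
\begin{enumerate}
\item Every selection rule with $\P_{\theta_0}(\widetilde m\ne m_0)\le e^{-\kappa_n/2}$ for large $n$ satisfies
\[
\liminf\Size(\widetilde m)\ge\Pi_\alpha(x).
\]
\item The rule $\check m$ defined below is consistent, satisfies $\P_\theta(\check m\ne m_0)\le e^{-\kappa_n/2}$ for all $n$ and all $\theta\in\Theta(m_0)$, and
\[
\Size(\check m)\to\Pi_\alpha(x).
\]
\end{enumerate}
\end{theo}

The rule uses mixtures of likelihood ratios, as in \cite{Ro,WRB}, with a mixing law centred at the point under test. For $l\ge0$, let $\mathcal N_l$ be a maximal subset of $\Theta_0$ whose points are more than $2^l/((1+\kappa_n)\sqrt n)$ apart for $\Delta$. Let $\mathcal N_l(\theta)$ be the set of its points within $2^{l+1}/\sqrt n$ of $\theta$. For $\theta\in\Theta_0$, put
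\[
\mathcal E_n(\theta)=\sum_{l\ge0}\frac{2^{-l-1}}{\#\mathcal N_l(\theta)}\sum_{\theta'\in\mathcal N_l(\theta)}e^{\widehat L_n(\theta')-\widehat L_n(\theta)} .
\]
Then $\check m$ is a model of smallest dimension that contains some $\theta$ with $\mathcal E_n(\theta)\le e^{\kappa_n/2}$. Such a model exists, because $\mathcal E_n\le1$ at a maximizer of $\widehat L_n$ on $\Theta_0$.

Thus, in the setting of the theorem, a check on $K$ lags can keep its level if and only if the required overfitting probability is $e^{-o(\sqrt K)}$.

\begin{coro}\label{fixed}
Assume Base and let $K$ be fixed. Then $\Size(\widehat m)\to1$ for every penalty $\kappa_n\to\infty$, with no restriction on its growth. For Gaussian noise, $\Size(\widetilde m)\to1$ for every consistent rule $\widetilde m$.
\end{coro}

\begin{remark}
The statistic of \cite{BKK} is standardized by a covariance matrix which equals $I_K$ for the white noise model. In the proof of Corollary \ref{fixed} this model is selected with probability tending to one. The corollary therefore applies to that statistic, with both $\kappa_n=\log n$ and $\kappa_n=\sqrt n$.
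\end{remark}

\subsection{The admissible numbers of lags}

\begin{theo}\label{window}
Fix $r>4$. Let $\kappa_n\to\infty$, $\kappa_n=n^{o(1)}$ and $1\le K\le n^{1-\epsilon_0}$. In case (S) the following are equivalent.
\begin{enumerate}
\item For every noise and every family satisfying the assumptions of Section \ref{Def} with this $r$, $\limsup\Size(\widehat m)\le\alpha$.
\item $K/\kappa_n^2\to\infty$ and $K=O(n^{\nu(r)})$.
\end{enumerate}
In case (R), the first statement is equivalent to $K/\kappa_n^2\to\infty$.
\end{theo}

\begin{remark}
The two exponents in \eqref{nu} have different causes. The first comes from two large innovations at most $K$ apart. The second comes from the two ends of the sample, where an innovation enters fewer lagged products. They are equal at $r=1+\sqrt{17}$. For penalties $n^\delta$ we do not determine the admissible growing sequences $K$.
\end{remark}

\section{Examples}\label{Ex}

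\subsection{Smooth contracting models}\label{ex1}

Let $\Theta$ be convex, let $f_\theta$ and $M_\theta$ be continuously differentiable in $\theta$, and assume D$(\Theta)$. Suppose that each of the functions $\Psi=f_\theta,M_\theta,\partial_\theta f_\theta,\partial_\theta M_\theta$ satisfies
\[
\|\Psi(0)\|\le C,\qquad \|\Psi(x)-\Psi(y)\|\le\sum_k\alpha_k(\Psi)|x_k-y_k|,\qquad \alpha_k(\Psi)\le Ck^{-\gamma},
\]
with $\gamma>3/2$, and that $\sup_\theta\sum_k\big(\alpha_k(f_\theta)+\|\xi_0\|_r\,\alpha_k(M_\theta)\big)<1$. Suppose also that, under each $\P_{\theta^*}$, $g_\theta^0=g^0_{\theta^*}$ a.s.\ only for $\theta=\theta^*$, and no derivative of $g^0_\theta$ at $\theta^*$ in a nonzero direction vanishes a.s. These are conditions of the type used in \cite{BW,BKK}. We take $\tau(\theta)=\theta$.

\subsection{AR$(\infty)$-ARCH$(\infty)$ models}\label{ex2}

Let
\[
X_t=\sum_{k\ge1}\psi_kX_{t-k}+\varepsilon_t,\qquad
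\varepsilon_t=\xi_t\Big(\omega+\sum_{k\ge1}c_k\varepsilon_{t-k}^2\Big)^{1/2},
\]
with coefficients continuous in $\theta$. Assume on $\Theta$ that $\omega>0$, $c_k\ge0$, $\|\xi_0\|_r^2\sum_kc_k<1$, and $1-\sum_k\psi_kz^k\ne0$ for $|z|\le1$. Assume also that, for some $\gamma>2$ and some $k_1$, with $\tau=(\omega,(\psi_k,c_k)_{k\le k_1})$,
\begin{equation}\label{finite}
|\psi_k|+c_k\le Ck^{-\gamma},\qquad
|\psi_k(\theta)-\psi_k(\theta')|+|c_k(\theta)-c_k(\theta')|\le Ck^{-\gamma}\Delta(\theta,\theta').
\end{equation}

\subsection{ARMA$(p,q)$-GARCH$(p',q')$ models}\label{ex3}

Let $\Theta$ be any compact set of parameters with the following properties. The AR and MA polynomials have no zero in the closed unit disc. The variance intercept is positive. The ARCH and GARCH coefficients $\alpha_i,\beta_i$ are nonnegative, and $\|\xi_0\|_r^2\sum\alpha_i+\sum\beta_i<1$. Common roots and vanishing coefficients are allowed, so $\mathcal M$ may contain all lower orders.

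\begin{proposition}\label{prop}
In each of Sections \ref{ex1}--\ref{ex3}, Assumptions D, Lip, Dep and Sep hold.
\end{proposition}

\section{A corrected portmanteau test}\label{Test}

Increasing $K$ is rarely a practical remedy. For BIC with $n=1000$, $\dM=5$ and $K=20$, the quantity $\dM\kappa_n/\sqrt{2K}$ is about $5.5$. However, the misfit that causes the problem can be observed. For any estimator $\widetilde\theta$ with values in $\Theta_0$, define its \emph{deficit}
\[
\widetilde G=2\Big(\max_{\Theta_0}\widehat L_n-\widehat L_n(\widetilde\theta)\Big).
\]
For example, $\widetilde G\le\dM\kappa_n$ when $\widetilde\theta=\widehat\theta(\widehat m)$. Put $\widetilde\lambda=1$ in case (R) and $\widetilde\lambda=2n/\sum_t\widehat\eta_t(\widetilde\theta)^2$ in case (S). For a fixed $\epsilon>0$, let
\[
\widetilde Q_K=\widehat Q_K(\widetilde\theta)-(1+\epsilon)\widetilde\lambda\,\widetilde G .
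\]

\begin{theo}\label{repair}
Assume Lag, and suppose that $\widetilde G\le b_n$ for a deterministic sequence $b_n=n^{o(1)}$.
\begin{enumerate}
\item We have $\limsup_n\sup_{\theta^*\in\Theta_0}\P_{\theta^*}(\widetilde Q_K>c_{K,\alpha})\le\alpha$.
\item The rejection probability tends to $\alpha$ along every sequence in $\Theta_0$ for which $\widetilde G=o_P(\sqrt K)$.
\item Let $\theta^*_n\in\Theta$ and $\mathcal R_n=n\inf_{\Theta_0}R$. Suppose that $\mathcal R_n=n^{o(1)}$, that $\mathcal R_n/(\sqrt K+b_n)\to\infty$, and that $\inf_{\Theta_0}\|\Xi\|^2\ge c\mathcal R_n$ for some $c>0$. Then the rejection probability tends to one.
\end{enumerate}
\end{theo}

At a fixed null parameter, the QMLE in a consistently selected model has $\widetilde G=O_P(1)$. The correction is therefore asymptotically negligible where the uncorrected test was already valid for this reason.

\section{Proofs}\label{Proofs}

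The positive constants $c,C$ may change from line to line and do not depend on $n$, $\theta$ or $\theta^*$. The symbols $o_P$ and $O_P$ refer to an arbitrary sequence $\theta^*=\theta^*_n\in\Theta$, which makes the conclusions uniform. All arguments remain valid along subsequences.

\begin{proof}[Proof of Proposition \ref{prop}]
We use the following fact. Let $\delta_0\le C$ and $\delta_k\le\sum_{j=1}^ka_j\delta_{k-j}$, where $0\le a_j\le Cj^{-\gamma}$ and $\sum a_j\le1-c$. Then
\begin{equation}\label{renew}
\sum_k(1+k)^s\delta_k\le C\qquad\text{for each fixed }0<s<\gamma-1 .
\end{equation}
Indeed, the weights $(1+\epsilon k)^s$ are submultiplicative, and $\sum a_j(1+\epsilon j)^s\le1-c/2$ for small $\epsilon$. It remains to sum the weighted recursion.

\emph{Section \ref{ex1}.} A product of two functions with Lipschitz coefficients $O(k^{-\gamma})$ satisfies \eqref{lip} with $a_{kj}=Ck^{-\gamma}(1+j)^{-\gamma}$. This applies to $H_\theta$ and $\partial_\theta H_\theta$, and integration along segments gives Lip. The solution exists in $\mathbb L^r$ by \cite{DW}. The contraction bounds $\|X_0\|_r$, and \eqref{renew} applies to $\delta_4(X,k)$. This gives Dep.

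The contraction also shows that $\theta^*\mapsto X_0$ is Lipschitz in $\mathbb L^r$. Hence $g^0_\theta$ and $\partial_\theta g^0_\theta$ are continuous in $\mathbb L^2$ as functions of $(\theta,\theta^*)$. If Sep failed, it would fail along a convergent sequence of pairs $(\theta,\theta^*)$. Distinct limits would contradict identifiability. Equal limits would produce a vanishing directional derivative.

\emph{Section \ref{ex2}.} Assumption D is clear, and $f_\theta$ is linear. With $\pi_0=1$ and $\pi_i=-\psi_i$,
\[
H_\theta(x)=\omega+\sum_{k,j}h_{kj}x_kx_j,\qquad h_{kj}=\sum_{i=1}^{k\wedge j}c_i\pi_{k-i}\pi_{j-i}.
\]
By \eqref{finite}, $h_{kj}$ and its difference quotients are bounded by $C\sum_{i\le k\wedge j}\{i(1+k-i)(1+j-i)\}^{-\gamma}$. The sum of this bound over $j$ is $O(k^{-\gamma})$, which gives Lip.

The ARCH contraction bounds $\|\varepsilon_0\|_r$. The triangle inequality in $\ell^2$ gives
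\[
\delta_4(\varepsilon,k)^2\le\|\xi_0\|_4^2\sum_{j\le k}c_j\,\delta_4(\varepsilon,k-j)^2 .
\]
By \eqref{renew} with $s>1$ and the Cauchy--Schwarz inequality, $\sum(1+k)^c\delta_4(\varepsilon,k)\le C$. Moreover $X_t=\sum_jb_j\varepsilon_{t-j}$ with $\sum(1+j)^c|b_j|\le C$, by Wiener's lemma in the weighted algebra, continuity of inversion and compactness. This gives Dep.

Let $\varrho=\|g^0_\theta-g^0_{\theta^*}\|_2$, and let $\omega',\psi',c'$ be the differences of the coefficients at $\theta$ and $\theta^*$. The spectral density of $X$ is bounded below, so $\|\psi'\|_{\ell^2}\le C\varrho$. Burkholder's inequality then gives $\|\sum\psi'_kX_{-k}\|_4\le C\varrho$. Consequently $Y=\omega'+\sum c'_k\varepsilon^2_{-k}$ satisfies $\|Y\|_2\le C\varrho$. The process $\varepsilon^2$ is an autoregression whose innovations have variance at least $\underline h^2(\mu_4-1)$. Its spectral density is thus bounded below, and $\|c'\|_{\ell^2}\le C\varrho$. Finally, for any $J\ge1$,
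\[
|\omega'|\le|\E Y|+C\sum_k|c'_k|\le C\sqrt J\,\varrho+CJ^{1-\gamma}\Delta(\theta,\theta^*).
\]
A large fixed $J$ gives Sep.

\emph{Section \ref{ex3}.} It suffices to check \eqref{finite}. Let $A,B$ be the AR and MA polynomials, so that $1-\sum\psi_kz^k=A/B$. For two parameters,
\[
\frac{A_1}{B_1}-\frac{A_2}{B_2}=\frac{A_1B_2-A_2B_1}{B_1B_2}.
\]
The numerator has degree at most $p+q$. Multiplying the identity by $B_1B_2$ shows that the coefficients of the numerator are at most $C\max_{k\le p+q}|\psi_k(\theta_1)-\psi_k(\theta_2)|$ in absolute value. By compactness, the coefficients of $A/B$ and of $1/(B_1B_2)$ decay geometrically and uniformly. The same argument applies to the rational function $\sum c_kz^k$. So \eqref{finite} holds with $k_1=\max(p+q,p'+q')$.
\end{proof}

\subsection{Uniform expansions}

Write $\Delta=\Delta(\theta,\theta^*)$ and $\Delta_+=\max(\Delta,n^{-1/2})$, and fix $p=\min(3,r/2)>2$. Let $A(h)=\mathrm{diag}(h^{-1/2},h^{-1})$, which is bounded and Lipschitz on $[\underline h,\infty)$. Then $s_t(\theta)=A(H^t_{\theta^*})(g^t_\theta-g^t_{\theta^*})$. We also set
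\[
\widehat s_t(\theta)=A(H^t_{\theta^*})(\widehat g^t_\theta-\widehat g^t_{\theta^*}),\qquad
\iota_t=A(H^t_{\theta^*})(\widehat g^t_{\theta^*}-g^t_{\theta^*}).
\]

For martingale differences $Y_t\in\R^m$ and $q\ge2$, one has $\E\|\sum Y_t\|_{\ell^q}^2\le(q-1)\sum\E\|Y_t\|_{\ell^q}^2$; see \cite{Pi}. The choice $q=2+\log m$ gives
\begin{equation}\label{nem}
\E\max_{i\le m}\Big|\sum_tY_{t,i}\Big|^2\le C\log(2m)\sum_t\E\max_{i\le m}Y_{t,i}^2 .
\end{equation}

\begin{lemma}\label{env}
There are $\mathcal F_{t-1}$-measurable variables $L_t\ge1$ and $I_t$, and numbers $\beta_k$, such that every $\Psi$ in Assumption Lip satisfies
\[
\|\Psi^t\|\vee\|\widehat\Psi^t\|\le L_t,\qquad\|\Psi^t-\widehat\Psi^t\|\le I_t,\qquad\delta_2(\Psi,k)\le\beta_k .
\]
Here $\|L_t\|_p\le C$, $\|I_t\|_2\le Ct^{1-\gamma}$, and $\sum k^{c_0}\beta_k\le C$ for some $c_0\in(0,1)$. Moreover $c\Delta^2\le R(\theta)\le C\Delta^2$.
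\end{lemma}

\begin{proof}
Let $Y_{t,k}=|X_{t-k}|(a_{k0}+2\sum_ja_{kj}|X_{t-j}|)$. Take
\[
L_t=1+C+\sum_{k\ge1}Y_{t,k},\qquad I_t=\sum_{k\ge t}Y_{t,k},\qquad \beta_k=C\sum_{j=1}^kj^{-\gamma}\delta_4(X,k-j).
\]
All claims except the lower bound on $R$ follow from \eqref{lip}, Dep and H\"older's inequality. By Sep, for a large fixed $J$,
\begin{equation}\label{pz}
\E\big[\|g^0_\theta-g^0_{\theta^*}\|^2\1_{L_0\le J}\big]\ge(c-CJ^{2-p})\Delta^2\ge c\Delta^2/2 .
\end{equation}
Since $H^0_{\theta^*}\le J$ on $\{L_0\le J\}$, the lower bound follows.
\end{proof}

Because $\gamma>3/2$, we have $\sum_t\E I_t^2\le C$.

\begin{lemma}\label{approx}
Let $b\in(0,1/2)$ and $\ell=\lceil n^b\rceil$. There are $c>0$ and variables $S_t(\theta)=F_\theta(\xi_{t-1},\ldots,\xi_{t-\ell})$, with $\|S_t(\theta)\|\le C\ell$ and at most $C\ell$ distinct functions $F_\theta$, such that
\[
\sup_\theta\Big\|\frac{s_0(\theta)}{\Delta_+}-S_0(\theta)\Big\|_2\le Cn^{-c},\qquad
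\E\sup_\theta\frac1n\sum_{t=1}^n(1+\xi_t^4)\Big\|\frac{\widehat s_t(\theta)}{\Delta_+}-S_t(\theta)\Big\|^2\le Cn^{-2c}.
\]
\end{lemma}

\begin{proof}
First fix $\theta$, and let $Y=(g^t_\theta-g^t_{\theta^*})/\Delta_+$. Let $\E_\ell$ denote conditional expectation given $\xi_{t-1},\ldots,\xi_{t-\ell}$. Revealing one further innovation at a time gives $\|Y-\E_\ell Y\|_2\le\sum_{k>\ell}\beta_k\le C\ell^{-c_0}$, and the same bound holds for $H^t_{\theta^*}$. Let $T_J$ be the projection onto the ball of radius $J=\ell^{c_0/2}$, and put
\[
S^\circ_t(\theta)=A(\E_\ell H^t_{\theta^*})\,T_J(\E_\ell Y).
\]
Then, for some $c_1\in(0,b)$,
\[
\|s_t(\theta)/\Delta_+-S_t^\circ(\theta)\|_2\le C(J^{1-p/2}+J\ell^{-c_0})\le Cn^{-c_1}.
\]
Also $\|\widehat s_t-s_t\|/\Delta_+\le CI_t$. So for a single $\theta$ the second expectation in the lemma, with $S^\circ$ in place of $S$, is at most $Cn^{-2c_1}$.

Now put $c=c_1/(N+2)$. There are $O(\log n)$ nonempty shells $\{2^l\le\sqrt n\Delta_+<2^{l+1}\}$. In each we choose a net of mesh $2^ln^{-1/2-c}$. Altogether the nets have at most $Cn^{Nc}\log n\le Cn^{c_1}$ points. Let $\theta'$ be the net point nearest to $\theta$ in its shell, and set $S_t(\theta)=S^\circ_t(\theta')$. Passing from $\theta$ to $\theta'$ changes $s_t/\Delta_+$ and $\widehat s_t/\Delta_+$ by at most $Cn^{-c}L_t$. Bounding the maximum over the net points by their sum completes the proof.
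\end{proof}

Let $\Lambda_n(\theta)=\sum_{t=1}^n\big(\widehat q_t(\theta)-q_t(\theta^*)\big)$.

\begin{lemma}\label{ql}
(a) Uniformly in $\theta\in\Theta$,
\[
|\Lambda_n(\theta)-nR(\theta)|\le O_P(1)\big\{1+(n\Delta^2)^{3/4}+n\Delta^2(n^{-c}+\Delta^{p-2})\big\}.
\]
(b) Uniformly in $\theta\in\Theta$, $\Lambda_n(\theta)/n\ge c\Delta^2-o_P(1)$.
\end{lemma}

\begin{proof}
(a) Write $(u,v)=\widehat s_t(\theta)+\iota_t$ and $W=\|\widehat g^t_\theta-g^t_{\theta^*}\|\le\Delta L_t+I_t$. Then
\[
\widehat e_t(\theta)=\frac{\xi_t-u}{\sqrt{1+v}},\qquad
\widehat q_t(\theta)-q_t(\theta^*)=\widehat e_t(\theta)^2-\xi_t^2+\log(1+v).
\]
Assumption D gives
\begin{equation}\label{crude}
|u|+|v|+|\log(1+v)|\le CW,\qquad \frac1{1+v}\le1+CW,\qquad\frac{u^2}{1+v}\le CW^2 .
\end{equation}
Let $\mathcal Q_t(u,v)=u^2+2\xi_tuv+(\xi_t^2-\frac12)v^2$. Using Taylor's formula when $W\le\underline h/2$ and \eqref{crude} otherwise, we get
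\[
\widehat q_t(\theta)-q_t(\theta^*)=-2\xi_tu-(\xi_t^2-1)v+\mathcal Q_t(u,v)+O\big((1+\xi_t^2)\min(W^2,W^3)\big).
\]
Since $\min(W^2,W^3)\le C(\Delta^pL_t^p+I_t^2)$, the remainders sum to $O_P(1)(1+n\Delta^p)$.

Consider the linear term. The contribution of $\iota_t$ is a martingale bounded in $\mathbb L^2$. The contribution $\mathbb M_n(\theta)$ of $\widehat s_t(\theta)$ is a martingale that vanishes at $\theta^*$. Its summands are Lipschitz for $\Delta$ with constant $C(1+\xi_t^2)L_t$. The set $\{\Delta\le\delta\}$ has nets of mesh $2^{-i}\delta$ with at most $C2^{Ni}$ points. Chaining with \eqref{nem} gives
\[
\E\sup_{\Delta\le\delta}|\mathbb M_n|\le C\sqrt n\,\delta\sum_{i\ge0}2^{-i}\sqrt{i+1}\le C\sqrt n\,\delta .
\]
Hence $\sum_{l\ge0}2^{-3l/2}\sup_{\sqrt n\Delta\le2^l}|\mathbb M_n|$ has bounded expectation, and $|\mathbb M_n(\theta)|\le O_P(1)(1+(n\Delta^2)^{3/4})$.

In the quadratic term, we first drop $\iota_t$ and then replace $\widehat s_t$ by $\Delta_+S_t$, using Lemma \ref{approx} with $b=1/8$. By the Cauchy--Schwarz inequality these steps cost $O_P(1)(1+\sqrt n\Delta)$ and $O_P(n^{1-c})\Delta_+^2$. The sum $\sum_t\mathcal Q_t(S_t)$ has mean $nR/\Delta_+^2+O(n^{1-c})$ and variance at most $Cn\ell^5$. There are at most $C\ell$ such sums, so their largest deviation from the mean is $O_P(\sqrt n\,\ell^3)=O_P(n^{7/8})$. This proves (a).

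(b) The summand of $\Lambda_n$ is a fixed continuous function of $(\xi_t,\widehat g^t_\theta,g^t_{\theta^*})$. It is dominated by $C(1+\xi_t^2)L_t^2$, which is bounded in $\mathbb L^{p/2}$. Replace successively $\widehat g$ by $g$, then $\theta$ by a point of a fixed fine net, and then $g_\theta^t,g_{\theta^*}^t$ by their images under $\E_\ell$ for a fixed large $\ell$. By Lemma \ref{env}, uniform integrability and uniform continuity on compact sets, the supremum over $\theta$ of the change in $\Lambda_n/n$ can be made arbitrarily small in $\mathbb L^1$. What remains is a finite number of averages of $\ell$-dependent variables bounded in $\mathbb L^{p/2}$, which obey the weak law. Therefore, uniformly in $\theta$,
\[
\frac{\Lambda_n(\theta)}n=\E\Big[\frac{(f^0_\theta-f^0_{\theta^*})^2}{H^0_\theta}+\frac{H^0_{\theta^*}}{H^0_\theta}-1-\log\frac{H^0_{\theta^*}}{H^0_\theta}\Big]+o_P(1).
\]
The integrand is nonnegative, and it is at least $c\|g^0_\theta-g^0_{\theta^*}\|^2$ on $\{L_0\le J\}$. We conclude by \eqref{pz}.
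\end{proof}

We record the consequences that will be used. If $\theta_n$ is random and $\Lambda_n(\theta_n)\le o_P(n)$, then $\Delta(\theta_n,\theta^*)=o_P(1)$ by (b). By (a),
\begin{equation}\label{star}
\Lambda_n(\theta_n)=(1+o_P(1))\,nR(\theta_n)+O_P(1)\big(1+(nR(\theta_n))^{3/4}\big).
\end{equation}
In particular $\Lambda_n(\theta^*)$ and $\inf_\Theta\Lambda_n$ are $O_P(1)$. Moreover, for deterministic $0\le b_n=o(n)$,
\begin{equation}\label{loc}
\Lambda_n(\theta_n)\le(1+o_P(1))b_n+O_P(1)\ \Longrightarrow\ nR(\theta_n)\le(1+o_P(1))b_n+O_P(1+b_n^{3/4}).
\end{equation}

\begin{lemma}\label{port}
Let $1\le K\le n^{1-\epsilon_0}$. Let $\theta_n$ be random with $nR(\theta_n)=O_P(b_n)$, where $1\le b_n=n^{o(1)}$. Then $n^{-1}\sum_t\widehat\eta_t(\theta_n)^2\to\sigma^2$ in probability, and
\[
\widehat Q_K(\theta_n)=Q_K^0+\|\Xi(\theta_n)\|^2+O_P(1)\sqrt{nR(\theta_n)}+o_P(\sqrt K).
\]
\end{lemma}

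\begin{proof}
All bounds are uniform on the set $\{n\Delta^2\le b'\}$, where $b'=b_n\log n$. This set contains $\theta_n$ with probability tending to one. Call a term \emph{negligible} if its norm is $O_P(n^{-c})$ for some $c>0$. Multiplication by a power of $b'$ preserves this property.

For $x,y\in\R^n$, define
\[
\Gamma(x,y)=\Big(\sqrt{w_k/n}\sum_{t>k}x_ty_{t-k}\Big)_{1\le k\le K},
\]
so that $\widehat Q_K=\|\Gamma(\widehat\eta,\widehat\eta)\|^2/(\|\widehat\eta\|^2/n)^2$. Applying \eqref{nem} on a grid of $n^2$ frequencies gives $\sup_\omega|\sum_t\eta_te^{it\omega}|=O_P(\sqrt{n\log n})$. The Cauchy--Schwarz inequality and Parseval's identity then give, for all $x,y$,
\begin{equation}\label{gam}
\|\Gamma(x,y)\|\le C\sqrt{K/n}\,\|x\|\,\|y\|,\qquad
\|\Gamma(x,\eta)\|+\|\Gamma(\eta,x)\|\le O_P(\sqrt{\log n})\|x\| .
\end{equation}

\emph{Step 1: linearization.} Put $\mathcal L_t(u,v)=-u-\xi_tv/2$ in case (R) and $\mathcal L_t(u,v)=-2\xi_tu-\xi_t^2v$ in case (S). Taylor's formula and \eqref{crude} give
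\[
|\widehat\eta_t-\eta_t-\mathcal L_t(\widehat s_t)|\le C(1+\xi_t^2)(\Delta^2L_t^2+I_t+I_t^2).
\]
The Euclidean norm of the vector $((1+\xi_t^2)\Delta^2L_t^2)_t$ is at most its $\ell^{p/2}$ norm. This is $O_P(b'n^{2/p-1})$, which is negligible. The vector formed by the terms in $I_t$ has norm $O_P(1)$. Its restriction to $t>t_0=\lceil n^{\epsilon_0/4}\rceil$ has norm $O_P(t_0^{3/2-\gamma})$. In particular $\|\widehat\eta-\eta\|=O_P(\sqrt{b'})$.

Apply Lemma \ref{approx} with $b=\epsilon_0/8$, and put $D_t=\mathcal L_t(S_t(\theta))$. We obtain
\[
\widehat\eta-\eta=\Delta_+D+y+y',
\]
where $y$ is negligible, and $y'$ is supported on $t\le t_0$ with $\|y'\|=O_P(1)$.

\emph{Step 2: the covariances.} By \eqref{gam}, the terms $\Gamma(\widehat\eta-\eta,\widehat\eta-\eta)$, $\Gamma(y,\eta)$ and $\Gamma(\eta,y)$ are negligible. The terms $\Gamma(y',\eta)$ and $\Gamma(\eta,y')$ involve only $\eta_1,\ldots,\eta_{t_0+K}$. By Young's inequality their norms are $O_P(\sqrt{t_0(t_0+K)/n})$, which is negligible.

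For fixed $k$, each product $D_t\eta_{t-k}$ has second moment at most $C\ell^2$ and is independent of all but $C\ell$ of the others. The same holds for $\eta_tD_{t-k}$. Summing variances over $k$ and over the $C\ell$ possible sequences $D$, we see that the centred parts of $\Delta_+\Gamma(D,\eta)$ and $\Delta_+\Gamma(\eta,D)$ have squared norm $O_P(b'K\ell^4/n)$. They are thus negligible.

As for the means, $\E\Gamma(\eta,D)=0$ and $\E[D_t\mid\mathcal F_{t-1}]=-S_t^\bullet$. By Bessel's inequality and Lemma \ref{approx}, $\Delta_+\E\Gamma(D,\eta)-\sigma^2\Xi(\theta)$ is negligible. With $Z=\Gamma(\eta,\eta)$, we have shown that
\[
\Gamma(\widehat\eta,\widehat\eta)=Z+\sigma^2\Xi(\theta)+\text{a negligible term}.
\]

\emph{Step 3: the cross term.} Let $Y=(g^t_\theta-g^t_{\theta^*})/\Delta$ and $H=H^t_{\theta^*}$. Let a prime denote replacement of $\xi_{t-k}$ by an independent copy. Then $(Y',H')$ is independent of $\eta_{t-k}$, so
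\[
\|\E[s_t\eta_{t-k}]\|=\|\E[(s_t-s'_t)\eta_{t-k}]\|
\le C\Delta\big(\|Y-Y'\|_2+\|H-H'\|_2\|Y'\eta_{t-k}\|_2\big)\le C\Delta\beta_k .
\]
Since $\E Z_k^2\le C$, we have $\|Z\|^2=O_P(K)$ and
\[
|\langle Z,\Xi(\theta)\rangle|\le C\sqrt n\,\Delta\sum_k\beta_k|Z_k|=O_P(1)\sqrt{nR(\theta)} .
\]

\emph{Step 4: normalization.} We have $\|\widehat\eta\|^2/n=\|\eta\|^2/n+O_P(\sqrt{b'/n})$, and $K\sqrt{b'/n}=o(\sqrt K)$. Also $\|\eta\|^2/n-\sigma^2$ is negligible, because $\eta_0^2\in\mathbb L^{p/2}$. The lemma follows.
\end{proof}

\subsection{The statistic computed from the noise}

We use the following theorem (\cite[Theorem 1]{Ho}; see also \cite{XW}). For bounded, centred, nondegenerate i.i.d.\ variables with sample autocorrelations $\widehat\rho_k$, if $K\to\infty$ and $K\le n^{1-\epsilon_0}$, then
\begin{equation}\label{hong}
\frac1{\sqrt{2K}}\sum_{k=1}^K\big(n\widehat\rho_k^{\,2}-(1-k/n)\big)\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,1).
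\end{equation}
We also use the inequality $\E|\sum Y_t|^q\le2\sum\E|Y_t|^q$, valid for martingale differences and $1\le q\le2$ \cite{vBE}.

\begin{lemma}\label{null}
Under Lag, $(Q^0_K-K)/\sqrt{2K}$ converges in law to $\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
Rescale $\eta$ to have variance one, and put $\zeta_t=\eta_t^2-1$. Then $\zeta_0\in\mathbb L^a$, where $a=2$ in case (R) and $a=\min(r,8)/4$ in case (S). A bar denotes an average over $1\le t\le n$. We allow any weights $w_k\in[1,2]$ and put $K'=\sum_kw_k(1-k/n)$. For the Ljung--Box weights, $K'=K+o(1)$.

In the sum
\[
\|Z\|^2=\frac1n\sum_kw_k\sum_{t,t'>k}\eta_t\eta_{t-k}\eta_{t'}\eta_{t'-k},
\]
let $U$ collect the terms with four distinct indices, and $V$ those with $|t-t'|=k$. Expanding the terms $t=t'$ in $\zeta$ gives the identity
\begin{equation}\label{dec}
(1+\bar\zeta)^2(Q^0_K-K')=U+V+B(\zeta)+P(\zeta,\zeta)-K'\bar\zeta^2 .
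\end{equation}
Here, with $d_t=n^{-1}\sum_kw_k(\1_{t\le k}+\1_{t>n-k})$,
\[
B(\zeta)=\sum_t(\bar d-d_t)\zeta_t,\qquad P(\zeta,\zeta')=\frac1n\sum_kw_k\sum_{t>k}\zeta_t\zeta'_{t-k}.
\]

We have $V=2n^{-1}\sum_{k,t}w_k\eta_{t+k}\eta_t^2\eta_{t-k}$. The part with $\eta_t^2\le J$ is an orthogonal sum of variance at most $CJ^2K/n$. The rest has $\mathbb L^1$ norm at most $C\sqrt K\,\E[\eta_0^2\1_{\eta_0^2>J}]$. Hence $V=o_P(\sqrt K)$.

The numbers $d_t$ are $O(K/n)$ and vanish outside the $2K$ end points. Let $\zeta_t,\zeta'_t$ be any centred functions of $\eta_t$, and let $1\le q\le2$. The inequality of \cite{vBE}, applied twice in the case of $P$, gives
\begin{equation}\label{three}
\begin{gathered}
\|B(\zeta)\|_q\le C\|\zeta_0\|_q\frac{K^{1+1/q}}n,\qquad \|\bar\zeta\|_q\le C\|\zeta_0\|_q\,n^{1/q-1},\\
\|P(\zeta,\zeta')\|_q\le C\|\zeta_0\|_q\|\zeta'_0\|_q\frac{(nK)^{1/q}}n .
\end{gathered}
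\end{equation}
Note that $Kn^{2/q-2}\le(nK)^{1/q}/n$. If $\zeta_0\in\mathbb L^2$, the choice $q=2$ shows that the last three terms of \eqref{dec} are $o_P(\sqrt K)$. If $a<2$, the condition $K=O(n^{\nu(r)})$ says exactly that
\[
\rho_1=\frac{(nK)^{1/a}}{n\sqrt K}\qquad\text{and}\qquad\rho_2=\frac{K^{1/2+1/a}}n
\]
are bounded. Split $\zeta$ into a bounded centred part and a part that is small in $\mathbb L^a$. Use $q=2$ for the terms involving only the first part, and $q=a$ for the others. Boundedness of $\rho_1$ makes $P$ and $K\bar\zeta^2$ both $o_P(\sqrt K)$, and boundedness of $\rho_2$ does the same for $B$.

It remains to treat $U$. Each set of four indices occurs in it at most four times, so $\E U^2\le4\sum w_k^2$. For bounded $\eta$ and $w\equiv1$, \eqref{hong} and \eqref{dec} show that $U/\sqrt{2K}$ is asymptotically standard normal. Passing to the Ljung--Box weights changes $U$ by a term of variance at most $4\sum(w_k-1)^2=o(K)$. For general $\eta$, let $\eta^J$ be its standardized truncation at level $J$. As $U$ is multilinear of degree four,
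\[
\E\big(U(\eta)-U(\eta^J)\big)^2=2\big(1-(\E\eta_0\eta_0^J)^4\big)\E U^2 .
\]
Letting $J\to\infty$ completes the proof.
\end{proof}

\begin{lemma}\label{counter}
Consider case (S) with $4<r<8$. Let $K\to\infty$ and $K\le n^{1-\epsilon_0}$, with $K/n^{\nu(r)}$ unbounded. There are a noise with $\E|\xi_0|^r<\infty$, a subsequence, and numbers $y_n$ with $y_n/\sqrt K\to\infty$, such that $\liminf\P(Q^0_K>K+y_n)>\alpha$ along the subsequence.
\end{lemma}

\begin{proof}
Let $a=r/4$. At least one of $\rho_1,\rho_2$ is unbounded. We first define, along a subsequence, numbers $x\to\infty$ and $\pi>0$ with $\pi x^a\to0$.
\begin{itemize}
\item \emph{Case 1: $\rho_1\to\infty$ along a subsequence.} Fix $\vartheta\in(0,1)$ with $\vartheta/(1+\vartheta)>\alpha$. Put $\pi^2=\vartheta/(nK)$ and $x^2=n\sqrt{K\rho_1}$. Then $(\pi x^a)^2=\vartheta\rho_1^{-a/2}$.
\item \emph{Case 2: $\rho_1$ is bounded and $\rho_2\to\infty$ along a subsequence.} Put $\vartheta=\max(\rho_2^{-1/2},1/\log n)$, $\pi=\vartheta/K$ and $x=n/(\vartheta^2\sqrt K)$. Then $\pi x^a=\vartheta^{1-2a}\rho_2^{-a}\le\rho_2^{-1/2}$.
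\end{itemize}
Thin the subsequence to $(n_i)$ so that $4<x_1<x_2<\cdots$ and
\[
\sum_i\pi_ix_i^a\le10^{-2},\qquad x_{i-1}\le\log n_i,\qquad\sum_{l>i}\pi_lx_l\le n_i^{-2}.
\]
Let $\eta_0$ take the value $\sqrt{x_i}$ with probability $\pi_i$. Put the remaining mass on two points of $[-2,2]$, so that $\eta_0$ has mean $0$ and variance $1$. Let $\xi_0=\pm(1+\eta_0/2)^{1/2}$ with an independent fair sign. Then $\E|\xi_0|^r<\infty$, and $\eta_0$ is the standardized version of $\xi_0^2-1$.

Take $n=n_i$, drop the index $i$, and let $J_t=\1_{\eta_t^2=x}$. Split $\zeta=\zeta^-+\zeta^0+\zeta^+$ into the centred contributions of the events $\eta_t^2<x$, $\eta_t^2=x$ and $\eta_t^2>x$. Thus
\[
|\zeta_t^-|\le\log n,\qquad\zeta^0_t=x(J_t-\pi),\qquad\|\zeta_t^+\|_1\le2n^{-2}.
\]
In \eqref{dec} we have $U+V=O_P(\sqrt K)$ and $\bar\zeta=o_P(1)$. By \eqref{three} with $q=1$, all terms involving $\zeta^+$ are $o_P(1)$. With $q=2$, the terms involving only $\zeta^-$ are $o_P(\sqrt K)$. In both cases $K\pi\to0$. So, with probability tending to one, $J_t$ vanishes at the $2K$ end points, and then
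\[
B(\zeta^0)=x\bar d\sum_tJ_t\ge0 .
\]

In Case 2, $P$ and $K\bar\zeta^2$ are $o_P(\sqrt K)$ by the proof of Lemma \ref{null}. Since $n\pi\to\infty$ and $\bar d\sim K^2/n^2$, we get $B(\zeta^0)=(1+o_P(1))\sqrt K/\vartheta$. Take $y_n=\sqrt K/(2\vartheta)$.

In Case 1, let $y=x^2/n=\sqrt{K\rho_1}$, and note that $K\pi\le n^{-\epsilon_0/2}$. By \eqref{three} with $q=2$, the terms $P(\zeta^-,\zeta^0)$ and $P(\zeta^0,\zeta^-)$ are $O_P(\sqrt{yK\pi}\log n)$, and $K\bar\zeta^2=O_P(yK\pi)+o_P(1)$. All three are $o_P(y)$. Let $T=\sum_kw_k\sum_{t>k}J_tJ_{t-k}$. Its component that is linear in the variables $J_t-\pi$ has variance $O(nK^2\pi^3)=o(1)$. Hence
\[
\E T\to\vartheta,\qquad\mathrm{Var}\,T\to\vartheta,\qquad P(\zeta^0,\zeta^0)=y\,(T-\vartheta+o_P(1)).
\]
Finally, $\P(T\ge1)=\P(T>0)\ge(\E T)^2/\E T^2\to\vartheta/(1+\vartheta)$. Take $y_n=(1-\vartheta)y/2$.
\end{proof}

\subsection{Processes close to white noise}

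\begin{lemma}\label{local}
Assume Base, and fix $k_0$ with $k_0\le K\le n^{1-\epsilon_0}$. Suppose that $g_{\theta^*}(x)=(\phi x_{k_0},1)$ in case (R) and $g_{\theta^*}(x)=(0,1-\phi+\phi x_{k_0}^2)$ in case (S), where $n\phi^2\to\infty$ and $n\phi^2=n^{o(1)}$. Then
\begin{align}
\Lambda_n(\theta_0)&=(1+o_P(1))\,n\phi^2/\lambda,\label{l1}\\
\widehat Q_K(m_0)&\ge Q^0_K+(1+o_P(1))\,n\phi^2+o_P(\sqrt K).\label{l2}
\end{align}
If a model $m$ contains $\theta_0$ and uses only lags smaller than $k_0$, then $\Lambda_n(\widehat\theta(m))=\Lambda_n(\theta_0)+o_P(n\phi^2)$.
\end{lemma}

\begin{proof}
In case (R), every white noise parameter $\theta$ has $u_t=-\phi X_{t-k_0}$. Hence $R(\theta_0)\sim\phi^2$ and $\Xi_{k_0}(\theta)=\sqrt n\phi$.

In case (S), $H^t_{\theta^*}\to1$ in $\mathbb L^2$, and $(H^t_\theta-H^t_{\theta^*})/\Delta$ is bounded in $\mathbb L^p$. So $\|v_t-(H^t_\theta-H^t_{\theta^*})\|_2=o(1)\Delta$, uniformly in $\theta$. For a white noise parameter,
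\[
H^t_\theta-H^t_{\theta^*}=\omega-1-\phi(X^2_{t-k_0}-1).
\]
We have $\E X_0^2=1$, $\mathrm{Var}X_0^2\to\sigma^2$ and $\E[X_0^2\eta_0]=\sigma^2$. Therefore $R(\theta_0)\sim\phi^2/\lambda$ and $\Xi_{k_0}(\theta)=\sqrt n(\phi+o(1)\Delta)$.

In both cases Lemma \ref{ql}(a) gives \eqref{l1}. If $\theta_0\in\Theta(m)$, then \eqref{loc} gives $\Delta(\widehat\theta(m),\theta^*)=O_P(\phi)$. Applying Lemma \ref{port} to $\widehat\theta(m_0)$ yields \eqref{l2}.

For the last claim, note that $X_t$ is a function of $(\xi_{t-ik_0})_{i\ge0}$. Hence $X_{t-k_0}$ is independent of $(X_{t-1},\ldots,X_{t-k_0+1})$. It follows that $R(\theta)\ge(1+o(1))\phi^2/\lambda-o(1)\Delta^2$ on $\Theta(m)$, and \eqref{star} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{size}}

\begin{proof}
We use $c_{K,\alpha}=K+z_\alpha\sqrt{2K}+o(\sqrt K)$.

1. We may assume $x<\infty$. Comparing $\widehat m$ with a model that contains $\theta^*$ gives
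\[
\Lambda_n(\widehat\theta(\widehat m))\le\Lambda_n(\theta^*)+\dM\kappa_n .
\]
By \eqref{loc}, $nR(\widehat\theta(\widehat m))\le\dM\kappa_n+o_P(\sqrt K)$, and this quantity is $O_P(1+\kappa_n)$. Lemma \ref{port} and \eqref{bessel} give
\begin{equation}\label{sand}
Q^0_K-o_P(\sqrt K)\le\widehat Q_K(\widehat m)\le Q^0_K+\lambda\dM\kappa_n+o_P(\sqrt K).
\end{equation}
Both claims follow from Lemma \ref{null}.

2. By part 1 we may assume $x>0$, so that $\kappa_n\to\infty$. Fix $\epsilon\in(0,1)$, and apply Lemma \ref{local} with $k_0=1$ and $n\phi^2=(1-\epsilon)\lambda\kappa_n$. Since $\inf_\Theta\Lambda_n=O_P(1)$, no model lowers $-2\widehat L_n$ by more than $(1-\epsilon+o_P(1))\kappa_n$ relative to $m_0$. Every other model pays an extra penalty of at least $\kappa_n$. So $\P(\widehat m=m_0)\to1$. By \eqref{l2} and Lemma \ref{null}, $\liminf\Size(\widehat m)\ge\Pi_\alpha((1-\epsilon)\lambda x)$. Let $\epsilon\to0$.

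3. Again assume $x>0$. Take $k_0=\dM$ and $n\phi^2=(1-\epsilon)\lambda\dM\kappa_n$. The model of order $\dM$ gains at most $(1-\epsilon+o_P(1))\dM\kappa_n$ over $m_0$ and pays $\dM\kappa_n$. By the last claim of Lemma \ref{local}, each intermediate model gains $o_P(\kappa_n)$, and it pays at least $\kappa_n$. So $\P(\widehat m=m_0)\to1$. As in part 2, \eqref{l2} gives a lower bound, which now matches part 1.
\end{proof}

\subsection{Proof of Theorem \ref{frontier} and Corollary \ref{fixed}}

\begin{proof}[Proof of Theorem \ref{frontier}]
For Gaussian noise, $\lambda=1$ in both cases.

1. Apply Lemma \ref{local} with $k_0=1$ and $n\phi^2=(1-\epsilon)\kappa_n$. Given $(X_t)_{t\le0}$, the law of the sample under $\P_{\theta^*}$ has density $\exp(\Lambda_n(\theta_0)/2)$ with respect to $\mathcal N(0,I_n)$. The latter is the law of the sample under $\P_{\theta_0}$. The change of measure used in Stein's lemma gives
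\[
\P_{\theta^*}(\widetilde m\ne m_0)\le\P_{\theta^*}\big(\Lambda_n(\theta_0)>(1-\epsilon/2)\kappa_n\big)+e^{(1-\epsilon/2)\kappa_n/2}\,\P_{\theta_0}(\widetilde m\ne m_0).
\]
The first term tends to zero by \eqref{l1}, and the second by hypothesis. We conclude by \eqref{l2} and Lemma \ref{null}, letting $\epsilon\to0$.

2. For each $\theta'$, the function $(2\pi)^{-n/2}\exp\widehat L_n(\theta')$ is a probability density on $\R^n$. For $\theta\in\Theta(m_0)$ it is the exact density of the sample under $\P_\theta$. Hence $\E_\theta\mathcal E_n(\theta)=1$, and Markov's inequality gives the bound on overfitting.

Now let $\theta^*\in\Theta_0$ be arbitrary. Let $\theta_n\in\Theta(\check m)$ satisfy $\mathcal E_n(\theta_n)\le e^{\kappa_n/2}$, and put $\varrho=nR(\theta_n)$. Let $l\ge0$ be the least integer with $2^l\ge\sqrt n\,\Delta(\theta_n,\theta^*)$, so that $4^l\le C(1+\varrho)$. Choose $\theta'_n\in\mathcal N_l$ within $2^l/((1+\kappa_n)\sqrt n)$ of $\theta^*$. Then $\theta'_n\in\mathcal N_l(\theta_n)$, and this set has at most $C(1+\kappa_n)^N$ points. Keeping only the term $\theta_n'$ in $\mathcal E_n(\theta_n)$ gives
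\[
\Lambda_n(\theta_n)\le\Lambda_n(\theta'_n)+\kappa_n+C\log(2+\kappa_n)+C\log(1+\varrho).
\]
By Lemma \ref{ql}(a),
\[
\Lambda_n(\theta'_n)=O_P(1)\big(1+n\Delta(\theta'_n,\theta^*)^2\big)=O_P(1)+o_P(1)\varrho .
\]
As $\varrho\le Cn$, it follows that $\Lambda_n(\theta_n)\le o_P(n)$, so \eqref{star} applies. It shows first that $\varrho=O_P(\kappa_n)$, and then that $\Lambda_n(\theta_n)\le(1+o_P(1))\kappa_n$. The same bound holds for $\Lambda_n(\widehat\theta(\check m))$. By \eqref{loc}, Lemma \ref{port} and \eqref{bessel},
\[
\widehat Q_K(\check m)\le Q_K^0+(1+o_P(1))\kappa_n+o_P(\sqrt K).
\]
Lemma \ref{null} and part 1 now give $\Size(\check m)\to\Pi_\alpha(x)$.

Finally, fix $\theta^*\in\Theta_0$. Every $\theta\in\Theta_0$ with $\Delta(\theta,\theta^*)=0$ has
\[
2\log\mathcal E_n(\theta)\le\Lambda_n(\theta^*)-\inf_\Theta\Lambda_n=O_P(1).
\]
So all the models containing such a point are eligible with probability tending to one. The other models lie at a positive distance from $\theta^*$, by compactness. They are not selected, because $\Delta(\theta_n,\theta^*)=o_P(1)$. This proves consistency.
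\end{proof}

\begin{proof}[Proof of Corollary \ref{fixed}]
For $\widehat m$, put $\kappa'_n=\min(\kappa_n,\log n)$. For a consistent rule $\widetilde m$, put $\kappa'_n=\min(-2\log\P_{\theta_0}(\widetilde m\ne m_0),\log n)$. In both cases $\kappa'_n\to\infty$. Take $k_0=1$ and $n\phi^2=\lambda\kappa'_n/2$ in Lemma \ref{local}. The arguments for Theorem \ref{size}(2) and Theorem \ref{frontier}(1), respectively, show that $m_0$ is selected with probability tending to one. By \eqref{l2}, the statistic tends to infinity in probability.
\end{proof}

\subsection{Proof of Theorem \ref{window}}

\begin{proof}
Sufficiency is Theorem \ref{size}(1) with $x=0$.

For necessity, use the family made of white noise and AR(1) in case (R), or of white noise and ARCH(1) in case (S). Take a small parameter set around $\theta_0$, so that Proposition \ref{prop} applies.

Suppose that $K/\kappa_n^2$ does not tend to infinity. Pass to a subsequence along which $\kappa_n/\sqrt{2K}\to x\in(0,\infty]$ and $K$ either is constant or tends to infinity. Take Gaussian noise, for which the assumptions also hold with $r\ge 8$. Corollary \ref{fixed} or Theorem \ref{size}(2) then gives $\limsup\Size(\widehat m)>\alpha$.

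Suppose next, in case (S), that $K/\kappa_n^2\to\infty$ but $K/n^{\nu(r)}$ is unbounded. Then $r<8$. Take the noise of Lemma \ref{counter} and $\theta^*=\theta_0$. The proof of \eqref{sand} did not use the condition $K=O(n^{\nu(r)})$. Hence $\widehat Q_K(\widehat m)=Q^0_K+o_P(\sqrt K)$, and Lemma \ref{counter} gives $\limsup\Size(\widehat m)>\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{repair}}

\begin{proof}
Let $\theta^*\in\Theta_0$ and $\varrho=nR(\widetilde\theta)$. Since $\inf_{\Theta_0}\Lambda_n=O_P(1)$, we have $\Lambda_n(\widetilde\theta)=\widetilde G+O_P(1)$. By \eqref{star},
\[
\widetilde G=(1+o_P(1))\varrho+O_P(1)(1+\varrho^{3/4}),
\]
and in particular $\varrho=O_P(1+b_n)$. Lemma \ref{port} shows that $\widetilde\lambda\to\lambda$ in probability. Together with \eqref{bessel}, it also gives
\[
\widetilde Q_K\le Q^0_K+o_P(\sqrt K)+O_P(1)(1+\varrho^{3/4})-(\epsilon\lambda+o_P(1))\varrho .
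\]
The sum of the last two terms is bounded above by $O_P(1)$. Part 1 follows from Lemma \ref{null}.

If $\widetilde G=o_P(\sqrt K)$, then $\varrho=o_P(\sqrt K)$ and $\widetilde Q_K=Q^0_K+o_P(\sqrt K)$. This proves part 2.

In part 3, Lemma \ref{ql}(a) at a minimizer of $R$ on $\Theta_0$ gives $\Lambda_n(\widetilde\theta)\le(1+o_P(1))\mathcal R_n+b_n$. Hence $\varrho=O_P(\mathcal R_n)$ by \eqref{loc}. Lemmas \ref{port} and \ref{null} then give $\widetilde Q_K-c_{K,\alpha}\ge(c-o_P(1))\mathcal R_n$.
\end{proof}

\end{document}
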